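# Excess Risk of Lipschitz Kernel-convoluted Models with Mixup by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-convoluted models (KCM), introduced by Kim et al. (2021), smooth a predictor by averaging it against a kernel and can be trained on Mixup samples. The main theorem of that work bounds the resulting excess risk in terms of the empirical Rademacher complexity, the Mixup weight $\lambda_n$, and the bandwidth $h$. It concerns a bounded Lipschitz loss, predictors with a common Lipschitz constant, bounded inputs, and a kernel density with a finite first moment. In this work, we give a short, self-contained proof. First, we replace the usual chain of symmetrization, contraction, and bounded-difference theorems by one lemma about a single observation and one induction over the sample. Second, we add the Mixup by a deterministic estimate. The proof uses no ghost sample and no union bound. It lowers the constants 4 and 6 of the original bound to 2 and 3 and makes both remainder terms explicit.

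## 1 Introduction

Deep neural networks are often regularized by encouraging their predictions to vary slowly near the data. The Mixup method (Zhang et al. 2018) does this by training on convex combinations of examples. Kim et al. (2021) do it by convolving the network with a kernel, and they also combine the two devices. Their main result, Theorem 3, shows that for Lipschitz models on a compact input space the combination adds only $O(\lambda_n)+O(h)$ to a Rademacher bound on the excess risk.

The two remainders come from Lipschitz estimates. The substance of the theorem is the high-probability bound in terms of the *empirical* Rademacher complexity of the *predictors*. Such a bound is normally assembled from three theorems. Symmetrization introduces random signs through a second, "ghost" sample. The contraction inequality removes the loss by an induction over the sample. McDiarmid's inequality, proved by another induction, passes from expectations to the observed data.

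In this paper, we show that one pass through the sample is enough. We start from the empirical process and replace its summands, one at a time, by randomly signed predictions. Each replacement is controlled by a single quantity, the average of two suprema. It is at most the new supremum averaged over the new sign, its mean is at least that of the old supremum, and it ranges over a short interval. These three facts give an exponential moment bound directly. Our contributions are the following.

- For a bounded Lipschitz loss, uniformly Lipschitz predictors, and a kernel density with a finite first moment, we prove the excess risk bound for the KCM by a single induction (Theorem 1).
- When the inputs are also bounded, we deduce the main theorem of Kim et al., with smaller constants and explicit remainders (Theorem 3).
- In the same setting, for ReLU networks with a fixed architecture and fixed spectral norm bounds, we obtain the rate $O(n^{-1/2})$ when $\lambda_n$ and $h$ are $O(n^{-1/2})$ (Theorem 2 and Corollary 1).

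Section 2 reviews earlier proofs and the ideas we borrow. Section 3 treats the KCM, Section 4 adds the Mixup, and Section 5 compares the arguments. All proofs are in the Supplementary material at the end of the paper. The main theorem needs only Appendices A and B.

## 2 Related works and preliminaries

Several authors have analyzed the Mixup as a perturbation of empirical risk minimization. Carratino et al. (2020) rewrite its objective as an empirical risk on transformed and perturbed data. Kwon et al. (2020) observe that a small weight moves each observation only slightly, and derive risk bounds from this. We handle the Mixup in the same way. Our treatment of the complexity of a convolved class is also standard: it combines Jensen's inequality, as used for augmentation by Chen, Dobriban, and Lee (2020), with the layer-by-layer argument of Bartlett and Mendelson (2002).

Data-dependent Rademacher bounds go back to Koltchinskii (2001), Bartlett, Boucheron, and Lugosi (2002), and Bartlett and Mendelson (2002). The textbook proof uses symmetrization, the contraction inequality of Ledoux and Talagrand (1991), and repeated applications of the inequality of McDiarmid (1989), joined by a union bound (Mohri, Rostamizadeh, and Talwalkar 2012; Shalev-Shwartz and Ben-David 2014, Chapter 26). Kim et al. indicate this route in their main text. Recent expositions still treat concentration and symmetrization separately (Bandeira, Singer, and Strohmer 2026, Theorem 9.5). The shortest variant known to us applies McDiarmid's inequality only once, to the difference between the uniform deviation and its penalty, as in Bartlett, Boucheron, and Lugosi (2002). For Lipschitz losses it still needs all three theorems.

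Our argument reuses several earlier ideas. Identity (5) below comes from the usual proof of contraction (Meir and Zhang 2003). The range estimate in Lemma 1(i) is familiar from the study of Rademacher averages as self-bounding functions (Boucheron, Lugosi, and Massart 2003). Iterating conditional exponential moments is the method of Hoeffding (1963) and Azuma (1967). Replacing one summand at a time is Lindeberg's device, and partly symmetrized suprema appear as potentials in online learning (Rakhlin, Shamir, and Sridharan 2012). What we add is a potential for which a single step does the work of all three theorems, with a convexity argument in place of the ghost sample. We have not seen this arrangement elsewhere.

## 3 Kernel-convoluted models and their excess risk bound

### 3.1 Problem setup

The sample $S$ consists of independent observations $z_i=(\mathbf x_i,y_i)$, $i\in[n]$, from a distribution $\mathbb P_{\rm data}$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$. For a surrogate loss $\phi$ and a predictor $g$, write

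$$
R_\phi(\mathbb P_{\rm data},g)=\mathbb E\,\phi\big(yg(\mathbf x)\big),\qquad
R_\phi(\mathbb P_n,g)=\frac1n\sum_{i=1}^n\phi\big(y_ig(\mathbf x_i)\big).
$$

Let $\epsilon,\epsilon_1,\dots,\epsilon_n$ be uniform signs, independent of each other and of $S$. The empirical Rademacher complexity of a nonempty class $\mathcal G$ is

$$
\hat{\mathcal R}_S(\mathcal G)=\mathbb E_{\boldsymbol\epsilon}\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_ig(\mathbf x_i)\in[0,\infty].
$$

The Mixup assigns to each $i$ a partner $j(i)\in[n]$ and a weight $\gamma_i\in[0,1]$, and forms

$$
(\tilde{\mathbf x}_i,\tilde y_i)=(1-\gamma_i)(\mathbf x_i,y_i)+\gamma_i(\mathbf x_{j(i)},y_{j(i)}).\tag{1}
$$

We let $\lambda_n$ be the average of the $\gamma_i$. Kim et al. state their theorem for a common weight $\gamma_i=\lambda_n$.

### 3.2 Kernel-convoluted models and assumptions

Let $\mathcal F$ be a nonempty class of real-valued functions. We take them to be defined on $\mathbb R^d$, because convolution evaluates them outside $\mathcal X$. The benchmark is $R_\phi^*=\inf_{f\in\mathcal F}R_\phi(\mathbb P_{\rm data},f)$, which Kim et al. denote by $R_\phi(\mathbb P_{\rm data},f_\phi^*)$.

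**Definition 1 (Kim et al. 2021).** Given a probability density $K_{\rm p}$ on $\mathbb R^d$, such as a product kernel, and $h>0$, put $K(\mathbf u)=h^{-d}K_{\rm p}(\mathbf u/h)$ and

$$
f^K(\mathbf x)=\int f(\mathbf x-\mathbf u)K(\mathbf u)\,d\mathbf u,\qquad \mathcal F^K=\{f^K\mid f\in\mathcal F\}.
$$

The constants in the following assumptions are positive and finite.

- **(A1)** The loss $\phi:\mathbb R\to[0,B]$ is $L_\phi$-Lipschitz.
- **(A2)** Every $f\in\mathcal F$ is $L_f$-Lipschitz with respect to $\|\cdot\|_2$.
- **(A3)** $\int\|\mathbf u\|_2K_{\rm p}(\mathbf u)\,d\mathbf u<c_K^1$.
- **(A4)** $\|\mathbf x\|_2\le B_x$ on $\mathcal X$.

Conditions (A3) and (A4) are stated in the main text of Kim et al., and (A1) and (A2) spell out the Lipschitz conditions described there. Their theorem also assumes that $\mathcal X$ is compact and invokes conditions (A5) and (A6) from a supplement that was not available to us. We need nothing beyond (A1)–(A4).

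By (A2) and (A3), each $f^K$ is $L_f$-Lipschitz, and

$$
\sup_{f\in\mathcal F}\sup_{\mathbf x}|f^K(\mathbf x)-f(\mathbf x)|\le L_f\int\|\mathbf u\|_2K(\mathbf u)\,d\mathbf u<L_fc_K^1h.\tag{2}
$$

Set $M=\sup_{f\in\mathcal F}|f(\mathbf 0)|$. **We may assume $M<\infty$ without loss of generality.** Indeed, $|f^K(\mathbf x_i)-f(\mathbf 0)|\le L_f(\|\mathbf x_i\|_2+c_K^1h)$. If $M=\infty$, the supremum defining $\hat{\mathcal R}_S(\mathcal F^K)$ is therefore infinite for one of the two constant sign vectors. Then $\hat{\mathcal R}_S(\mathcal F^K)=\infty$ for every $S$, and both our risk bounds and the original ones hold trivially.

### 3.3 Generalization error bound via a single induction

**Theorem 1 (Excess risk bound).** *Assume (A1)–(A3) and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $g\in\mathcal F^K$ satisfies*

$$
\begin{aligned}
R_\phi(\mathbb P_{\rm data},g)-R_\phi^*\le{}&\Big[R_\phi(\mathbb P_n,g)-\inf_{g'\in\mathcal F^K}R_\phi(\mathbb P_n,g')\Big]\\
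&+2L_\phi\hat{\mathcal R}_S(\mathcal F^K)+3B\sqrt{\frac{\log(1/\eta)}{2n}}+L_\phi L_fc_K^1h.
\end{aligned}
$$

The bracket vanishes for an empirical risk minimizer, which gives Theorem 1 of Kim et al. For any other training rule, including the Mixup, it remains only to bound the bracket. The proof is in Appendix A.

### 3.4 The empirical Rademacher complexity of convolved networks

This subsection is used only to turn the main bound into a rate. Let $\rho(t)=\max\{0,t\}$ act coordinatewise, and let $\mathcal F_{\rm DNN}$ consist of the networks

$$
\mathbf x\mapsto \boldsymbol W_{L+1}\rho\big(\boldsymbol W_L\cdots\rho(\boldsymbol W_1\mathbf x)\big),
$$

where $\boldsymbol W_s\in\mathbb R^{d_s\times d_{s-1}}$ has spectral norm at most $r_s$, $d_0=d$, and $d_{L+1}=1$. This class satisfies (A2) with $L_f=\prod_{s=1}^{L+1}r_s$, and it has $M=0$.

**Theorem 2.** *Under (A3) and (A4),*

$$
\hat{\mathcal R}_S(\mathcal F_{\rm DNN}^K)\le\frac{B_x+c_K^1h}{\sqrt n}\;2^L\prod_{s=1}^{L}\sqrt{d_s}\;\prod_{s=1}^{L+1}r_s.
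$$

The proof is in Appendix C. This elementary bound depends less favorably on the architecture than Theorem 2 of Kim et al. On the other hand, it contains no logarithm of $n$ and does not require a symmetric kernel.

## 4 Kernel-convoluted models trained with Mixup

We now turn to the main theorem. Let $\hat f_{\phi,\rm prop}$ be any minimizer over $g\in\mathcal F^K$ of

$$
R_{\phi,\rm prop}(\mathbb P_n,g)=\frac1n\sum_{i=1}^n\phi\big(\tilde y_i\,g(\tilde{\mathbf x}_i)\big).
$$

**Theorem 3 (Excess risk with Mixup).** *Assume (A1)–(A4) and let $\eta\in(0,1)$. With probability at least $1-\eta$, for all partners and weights in (1),*

$$
\begin{aligned}
R_\phi(\mathbb P_{\rm data},\hat f_{\phi,\rm prop})-R_\phi^*\le{}&2L_\phi\hat{\mathcal R}_S(\mathcal F^K)+3B\sqrt{\frac{\log(1/\eta)}{2n}}\\
&+4L_\phi(M+2L_fB_x)\,\lambda_n+5L_\phi L_fc_K^1\,h.
\end{aligned}
$$

The proof is in Appendix B. Kim et al. bound the same excess risk by

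$$
4L_\phi\hat{\mathcal R}_S(\mathcal F^K)+6B\sqrt{\frac{\log(4/\eta)}{2n}}+O(\lambda_n)+O(h).\tag{3}
$$

Theorem 3 implies (3) term by term, since $\hat{\mathcal R}_S(\mathcal F^K)\ge0$ and our coefficients of $\lambda_n$ and $h$ do not depend on $n$, $\eta$, $\lambda_n$, or $h$. Substituting Theorem 2 gives the rate for networks.

**Corollary 1.** *Let $\mathcal F=\mathcal F_{\rm DNN}$ with fixed depth, widths, and norm bounds. Assume (A1), (A3), and (A4), and fix $\eta\in(0,1)$. If $\lambda_n$ and $h$ are $O(n^{-1/2})$, then with probability at least $1-\eta$ the excess risk of $\hat f_{\phi,\rm prop}$ is at most $O(n^{-1/2})$.*

## 5 Discussion and conclusions

We have proved the excess risk bound for the KCM with Mixup under (A1)–(A4), without quoting any result from empirical process theory. Table 1 compares the available routes when the theorems they quote are also proved. All of them use Hoeffding's lemma, Markov's inequality, and deterministic estimates for $\lambda_n$ and $h$.

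| | Textbook route | One use of McDiarmid | This paper |
|---|---|---|---|
| Ghost-sample symmetrization | yes | yes | no |
| Rademacher complexity of the loss class | needed | needed | not needed |
| Separate inductive proofs over the sample | 2 | 2 | 1 |
| Union bound | yes | no | no |

*Table 1: Ingredients of a complete proof. The two inductions in the earlier routes prove the contraction inequality and McDiarmid's inequality.*

The smaller constants are a by-product, and careful bookkeeping in the classical route can also give them. The gain is in the argument: three general theorems are replaced by the three parts of Lemma 1, each of which takes a line or two.

## Supplementary material

### Appendix A. Proof of Theorem 1

By (A1) and the strict inequality in (2), convolving a sufficiently good $f\in\mathcal F$ gives a nonrandom $g_0\in\mathcal F^K$ with

$$
R_\phi(\mathbb P_{\rm data},g_0)\le R_\phi^*+L_\phi L_fc_K^1h.
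$$

For $g\in\mathcal F^K$ and $z=(\mathbf x,y)$, put

$$
\Delta_g(z)=\phi\big(yg(\mathbf x)\big)-\phi\big(yg_0(\mathbf x)\big),\qquad \mu_g=\mathbb E_z\Delta_g(z),
$$

where $\mathbb E_z$ integrates over $z\sim\mathbb P_{\rm data}$. By (A1),

$$
|\Delta_g(z)|\le B,\qquad |\Delta_g(z)-\Delta_{g'}(z)|\le\min\big\{B,\;L_\phi|g(\mathbf x)-g'(\mathbf x)|\big\}.\tag{4}
$$

All suprema in this appendix run over $\mathcal F^K$. They are finite because $M<\infty$. They are measurable because, for fixed labels and signs, they are Lipschitz in the inputs.

**Lemma 1 (One observation).** *For a bounded function $A:\mathcal F^K\to\mathbb R$, let*

$$
\psi_A(z)=\mathbb E_\epsilon\sup_g\{A(g)+2\epsilon\Delta_g(z)\}.
$$

*Then*

- *(i)* $\ \sup A\le\psi_A(z)\le\sup A+B$;
- *(ii)* $\ \psi_A(z)\le\mathbb E_\epsilon\sup_g\{A(g)+2L_\phi\epsilon g(\mathbf x)\}$;
- *(iii)* $\ \mathbb E_z\psi_A(z)\ge\mathbb E_z\sup_g\{A(g)+\mu_g-\Delta_g(z)\}$.

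*Proof.* For any bounded function $b$, writing out the two signs gives

$$
\mathbb E_\epsilon\sup_g\{A(g)+2\epsilon b(g)\}=\sup_{g,g'}\Big\{\frac{A(g)+A(g')}2+|b(g)-b(g')|\Big\}.\tag{5}
$$

The absolute value is allowed because $g$ and $g'$ can be exchanged. Parts (i) and (ii) follow from (4) and (5). For (iii), note that

$$
\sup_g\{A(g)+\mu_g-\Delta_g(z)\}\le\tfrac12\sup_g\{A(g)+2\mu_g\}+\tfrac12\sup_g\{A(g)-2\Delta_g(z)\}.
$$

Take $\mathbb E_z$ and use $\sup_g\{A(g)+2\mu_g\}\le\mathbb E_z\sup_g\{A(g)+2\Delta_g(z)\}$. ∎

We also use Hoeffding's lemma: if $Y$ takes values in an interval of length $c$, then

$$
\mathbb Ee^{tY}\le\exp\big(t\,\mathbb EY+t^2c^2/8\big).\tag{6}
$$

To see this, note that $t\mapsto\log\mathbb Ee^{tY}$ has value $0$ and slope $\mathbb EY$ at the origin. Its second derivative is the variance of $Y$ under an exponentially tilted law, which is at most $c^2/4$.

*Proof of Theorem 1.* Let $\mathbb E_k$ integrate over all signs and over $z_{k+1},\dots,z_n$, with $z_1,\dots,z_k$ held fixed. For $0\le k\le n$, define

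$$
H_k=\sup_g\Big\{\sum_{i\le k}2L_\phi\epsilon_ig(\mathbf x_i)+\sum_{i>k}\big(\mu_g-\Delta_g(z_i)\big)\Big\},\qquad Z_k=\mathbb E_k[H_0-H_k].
$$

Then $Z_0=0$ and $Z_n=H_0-2nL_\phi\hat{\mathcal R}_S(\mathcal F^K)$.

Fix $k\ge1$. The sums in $H_{k-1}$ and $H_k$ differ only in their $k$th term. Let $A(g)$ be the sum of the other $n-1$ terms, which involves neither $z_k$ nor $\epsilon_k$, and put

$$
Y_k=\mathbb E_k\big[H_0-\psi_A(z_k)\big].
$$

Apply Lemma 1 with all variables other than $z_k$ and $\epsilon_k$ fixed, and then integrate.

- By (ii), $Z_k\le Y_k$.
- By (iii), $\mathbb E_{k-1}Y_k\le\mathbb E_{k-1}[H_0-H_{k-1}]=Z_{k-1}$.
- Changing $z_k$ alone changes $H_0$ by at most $2B$, by (4), and $\psi_A(z_k)$ by at most $B$, by (i). So, given $z_1,\dots,z_{k-1}$, the variable $Y_k$ lies in an interval of length $3B$.

For $t>0$, these facts and (6) give

$$
\mathbb E_{k-1}e^{tZ_k}\le\mathbb E_{k-1}e^{tY_k}\le e^{tZ_{k-1}}\,e^{9B^2t^2/8}.
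$$

By induction, $\mathbb Ee^{tZ_n}\le e^{9nB^2t^2/8}$. For $s>0$, Markov's inequality with $t=4s/(9nB^2)$ yields $\mathbb P(Z_n>s)\le e^{-2s^2/(9nB^2)}$. Hence, with probability at least $1-\eta$,

$$
\frac{H_0}{n}\le2L_\phi\hat{\mathcal R}_S(\mathcal F^K)+3B\sqrt{\frac{\log(1/\eta)}{2n}}.
$$

By the definition of $H_0$, every $g\in\mathcal F^K$ satisfies

$$
R_\phi(\mathbb P_{\rm data},g)-R_\phi(\mathbb P_{\rm data},g_0)\le R_\phi(\mathbb P_n,g)-R_\phi(\mathbb P_n,g_0)+\frac{H_0}{n}.
$$

The theorem follows from the choice of $g_0$ and from $R_\phi(\mathbb P_n,g_0)\ge\inf_{g'}R_\phi(\mathbb P_n,g')$. ∎

### Appendix B. Proof of Theorem 3

From (1) and (A4), we have $\|\tilde{\mathbf x}_i-\mathbf x_i\|_2\le2B_x\gamma_i$, $|\tilde y_i-y_i|\le2\gamma_i$, and $|\tilde y_i|\le1$. Every $g\in\mathcal F^K$ is $L_f$-Lipschitz, and $|g(\mathbf x_i)|\le M+L_fB_x+L_fc_K^1h$ by (2). Therefore

$$
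\begin{aligned}
|\tilde y_ig(\tilde{\mathbf x}_i)-y_ig(\mathbf x_i)|&\le|g(\tilde{\mathbf x}_i)-g(\mathbf x_i)|+|\tilde y_i-y_i|\,|g(\mathbf x_i)|\\
&\le2\gamma_i\big(M+2L_fB_x+L_fc_K^1h\big).
\end{aligned}
$$

By (A1), the objectives $R_{\phi,\rm prop}(\mathbb P_n,\cdot)$ and $R_\phi(\mathbb P_n,\cdot)$ thus differ on $\mathcal F^K$ by at most

$$
\delta=2L_\phi\big(M+2L_fB_x+L_fc_K^1h\big)\lambda_n.
$$

A minimizer of the first objective minimizes the second to within $2\delta$. Since $\lambda_n\le1$, the bracket in Theorem 1 at $g=\hat f_{\phi,\rm prop}$ is at most

$$
2\delta\le4L_\phi(M+2L_fB_x)\lambda_n+4L_\phi L_fc_K^1h.
$$

Substituting gives the stated bound. The event in Theorem 1 depends only on $S$, so the bound holds for all partners and weights at once. ∎

### Appendix C. Proof of Theorem 2

Let $T=(\mathbf t_1,\dots,\mathbf t_n)$ be points of norm at most $\beta$. Let $\mathcal V_s$ be the class of all coordinates of the $s$th layer before activation, over all admissible weights. Then $0\in\mathcal V_s$ and $\mathcal V_{L+1}=\mathcal F_{\rm DNN}$. Each row of $\boldsymbol W_s$ has Euclidean norm at most $r_s$, so

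$$
\hat{\mathcal R}_T(\mathcal V_1)\le\frac{r_1}{n}\,\mathbb E\Big\|\sum_i\epsilon_i\mathbf t_i\Big\|_2\le\frac{r_1\beta}{\sqrt n}.
$$

A member of $\mathcal V_{s+1}$ has the form $\sum_{j\le d_s}a_j\,\rho\circ v_j$ with $v_j\in\mathcal V_s$ and $\sum_j|a_j|\le\sqrt{d_s}\,r_{s+1}$. Hence

$$
\begin{aligned}
\hat{\mathcal R}_T(\mathcal V_{s+1})&\le\sqrt{d_s}\,r_{s+1}\,\mathbb E\sup_{v\in\mathcal V_s}\Big|\frac1n\sum_i\epsilon_i\rho\big(v(\mathbf t_i)\big)\Big|\\
&\le2\sqrt{d_s}\,r_{s+1}\,\hat{\mathcal R}_T(\rho\circ\mathcal V_s)\le2\sqrt{d_s}\,r_{s+1}\,\hat{\mathcal R}_T(\mathcal V_s).
\end{aligned}
$$

The second inequality uses $0\in\rho\circ\mathcal V_s$ and the symmetry of the signs. The third follows by applying (5), which holds for any index set, to one sign at a time, since $\rho$ is 1-Lipschitz. Iterating gives

$$
\hat{\mathcal R}_T(\mathcal F_{\rm DNN})\le\frac{\kappa\beta}{\sqrt n},\qquad \kappa=2^L\prod_{s=1}^L\sqrt{d_s}\,\prod_{s=1}^{L+1}r_s.
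$$

Finally, let $S-\mathbf u$ denote the shifted inputs $\mathbf x_i-\mathbf u$, whose norms are at most $B_x+\|\mathbf u\|_2$. Moving the supremum inside the convolution integral gives

$$
\hat{\mathcal R}_S(\mathcal F_{\rm DNN}^K)\le\int\hat{\mathcal R}_{S-\mathbf u}(\mathcal F_{\rm DNN})\,K(\mathbf u)\,d\mathbf u\le\frac{\kappa\,(B_x+c_K^1h)}{\sqrt n}.
$$

This is the stated bound. ∎
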